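\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\upshape(\roman{enumi})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\free}{\mathrm{free}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\minimize}{minimize}

\title{Predicting the Endpoint of the Lasry--Lions Homotopy\\ for Complementarity Constraints Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
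\maketitle

\begin{abstract}
The Lasry--Lions homotopy of Wang, Themelis, Markovsky and Patrinos handles complementarity constraints by following the minimizers of a family of smooth subproblems. We study where this path ends in a favorable setting. The objective is a strictly convex quadratic with unconstrained minimum zero, the only constraints are \(p\) pairs \(0\le u_i\perp v_i\ge0\), and every subproblem is strongly convex near the path. For each fixed rational envelope parameter \(\beta\in(0,1)\), deciding whether the path ends at a global minimizer is PSPACE-complete. Hardness persists when there are exactly two local minimizers, both known, whose values differ by at least a prescribed factor \(M\), and the condition number is \(\mathcal O_\beta(M)\). Moreover, unless \(\mathrm P=\mathrm{NP}\), no polynomial-time algorithm always comes within a factor \(M\) of the value at the end of the path, again for condition number \(\mathcal O_\beta(M)\). Both gaps are optimal up to a constant depending on \(\beta\). In the worst case the path has \(2^{\Theta(p)}\) pieces. The hard instances have polynomial bit size and contain exponentially small entries.
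\end{abstract}

\section{Introduction}
Our subject is the quadratic program with complementarity constraints
\begin{equation}\label{QPCC}
\begin{split}
\minimize_{x\in\R^{2p}}\ \ &f(x):=\tfrac12(x-a)^\top Q(x-a)\\
\text{subject to}\ \ &0\le u_i\perp v_i\ge0,\quad i=1,\dots,p,
\end{split}
\end{equation}
where \(x=(x_1,\dots,x_p)\), \(x_i=(u_i,v_i)\), and \(Q\) is positive definite with condition number \(\kappa\). The unconstrained minimum of \(f\) is zero, so ratios of objective values are meaningful. This is among the simplest mathematical programs with complementarity constraints (MPCCs). The origin is feasible, and MPCC-LICQ holds at every feasible point.

Wang, Themelis, Markovsky and Patrinos~\cite{WTMP} replace the indicator function of each constraint by its Lasry--Lions double envelope~\cite{LL}. This gives the subproblems
\begin{equation}\label{sub}
\minimize_{x\in\R^{2p}}\ \ s_\lambda(x):=f(x)+\tfrac1\lambda\sum_{i=1}^p r_\beta(x_i),
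\end{equation}
which they solve with warm starts as \(\lambda\searrow0\). Under the update \(\lambda^{\nu}=\rho\lambda^{\nu-1}\), they reach an \(\epsilon\)-approximate Clarke stationary point in \(\mathcal O(\log\frac1\epsilon)\) outer iterations and \(\mathcal O(\epsilon^{-4}\log\frac1\epsilon)\) gradient evaluations~\cite[Theorems 5.7 and 5.10]{WTMP}. Complexity results for vertical complementarity constraints followed in~\cite{WTP}.

These guarantees concern stationarity, but much of the appeal of the method lies in \emph{which} stationary point it selects. As in graduated nonconvexity~\cite{BZ} and the earlier envelope homotopy~\cite{STP}, the first subproblem is convex, and one hopes that its minimizer leads to a good solution. In~\cite[Example 4.1]{WTMP}, an instance of~\eqref{QPCC} with two local minimizers, it leads to the global one. The quality of the selected point is also a main theme of the experiments in~\cite{WTMP}. For a related homotopy, the parameter update is observed to affect that quality~\cite{CCOpt}. Two questions arise. Can one characterize the instances on which the path reaches a global minimizer? And can a fast schedule, like the one behind the bounds above, retain the solution quality of the exact path?

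Several lower bounds are known for other paths. The regularization paths of the Lasso and of support vector machines can have exponentially many pieces~\cite{GJM,MY}. Those problems are convex, so each point of the path is still computable in polynomial time. The simplex method can implicitly solve NP-hard and PSPACE-hard problems~\cite{DS,FS}, although its final objective value is easy to compute. The closest result that we know is due to Goldberg, Papadimitriou and Savani~\cite{GPS}, who prove PSPACE-completeness for homotopies of fixed points and Nash equilibria. Their curves are allowed to turn back in the parameter, and they are not curves of minimizers. We know of no such result for a penalty or smoothing path that consists of nondegenerate local minimizers.

\subsection{Contribution}
We answer both questions negatively, under standard complexity assumptions. Throughout, the path is \emph{regular}, meaning that each subproblem is strongly convex near it. This excludes turning points, bifurcations and jumps.

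First, deciding whether a regular path ends at a global minimizer is PSPACE-complete, even with only two local minimizers and an objective gap of order \(\kappa\) (Theorem~\ref{thm:pspace}). By comparison, the decision version of solving~\eqref{QPCC} globally is in NP. Second, unless \(\mathrm P=\mathrm{NP}\), every polynomial-time algorithm loses a factor of order \(\kappa\) against the exact path on some instances (Theorem~\ref{thm:np}). In both statements the constants depend on \(\beta\). Third, the order \(\kappa\) is optimal. In particular, the endpoint of a regular path is always within a factor \(\kappa-\frac\beta2(\kappa-1)\) of the optimum (Proposition~\ref{prop:ratio}). Finally, the worst-case number of pieces is \(2^{\Theta(p)}\) (Corollary~\ref{cor:pieces}). On all our hard instances, Algorithm~1 of~\cite{WTMP} converges to the endpoint when its schedule and tolerances are fine enough (Proposition~\ref{prop:track}).

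The construction rests on one feature of the envelope. A pair can pass from one half-axis to the other through the negative quadrant without meeting negative curvature. It can therefore store a bit, release it, and store another, while the full vector remains a nondegenerate local minimizer.

The other ideas are borrowed. Logic built from clocked bistable elements goes back to Goto's parametron~\cite{Goto}, and reversible simulation is due to Bennett~\cite{Bennett}. Driving a symmetric network by a much stronger exponential clock is a technique from the dynamics of Hopfield networks~\cite{Orponen,SO}. We generate the clock by repeated folding~\cite{Telgarsky}, and we suppress feedback by geometric weights, as in~\cite{FGHS}.

\subsection{Notation}
We fix a rational \(\beta\in(0,1)\) and set \(K:=\lceil2/(1-\beta)\rceil\ge3\). Norms are Euclidean or spectral unless marked otherwise. Vector inequalities, \(|\cdot|\) and \([\cdot]_+\) act entrywise. We write \(\one=(1,1)\) and \(\dd=(1,-1)\). The complementarity set is \(D=D_+\cup D_-\), with \(D_+=\R_+\times\{0\}\) and \(D_-=\{0\}\times\R_+\). A sign vector \(\sigma\in\{\pm1\}^p\) selects the \emph{branch} \(D_\sigma=\prod_iD_{\sigma_i}\). Given \(\sigma\), the coordinate of a pair \(z_i\) that vanishes on \(D_{\sigma_i}\) is \(z_i^{\fix}\), and the other one is \(z_i^{\free}\). The extreme eigenvalues of \(Q\) are \(q_{\min}\) and \(q_{\max}\), and \(f^\star\) is the optimal value of~\eqref{QPCC}. In complexity statements, all data are rational and written in binary.

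\section{Preliminaries and Supporting Results}
This section defines the path and bounds the objective value at its end. It then shows how to assemble a path from convex problems.

\subsection{Regular Paths}
Let \(\mathrm T_\beta=\{(u,v)\mid(1-\beta)u\le v,\ (1-\beta)v\le u\}\). By~\cite[Theorem 3.5]{WTMP},
\begin{equation}\label{rbeta}
r_\beta(u,v)=
\begin{cases}
\dfrac{(u+v)^2}{4(2-\beta)}-\dfrac{(u-v)^2}{4\beta}&\text{on }\mathrm T_\beta,\\[8pt]
\dfrac{\dist((u,v),D)^2}{2(1-\beta)}&\text{outside }\operatorname{int}\mathrm T_\beta.
\end{cases}
\end{equation}
The gradient of \(r_\beta\) is Lipschitz with modulus \(L_\beta=\max\{\frac1\beta,\frac1{1-\beta}\}\), and \(\frac12\dist(\cdot,D)^2\le r_\beta\le\frac1{2(1-\beta)}\dist(\cdot,D)^2\)~\cite[Propositions 3.3 and 3.6]{WTMP}. The function is quadratic on each of four convex cones, with Hessian at least \(-\frac1\beta I\). Thus \(s_\lambda\) is convex for \(\lambda\ge1/(\beta q_{\min})\), and strongly convex when the inequality is strict.

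\begin{definition}[Regular path]
A \emph{regular path} of~\eqref{QPCC} is a continuous map \(\lambda\mapsto x(\lambda)\) on \((0,\infty)\) such that, for every \(\lambda\), one has \(\nabla s_\lambda(x(\lambda))=0\) and \(s_\lambda\) is strongly convex near \(x(\lambda)\).
\end{definition}

\begin{lemma}\label{lem:path}
An instance has at most one regular path. Such a path consists of \(\mathcal O(p^24^p)\) rational pieces of degree at most \(2p\), and the piece adjacent to \(\lambda=0\) can be computed in polynomial space.
\end{lemma}
\begin{proof}
Since \(\nabla r_\beta\) is Lipschitz, strong convexity on a ball survives small changes of \(\lambda\). Hence the path is the only set of stationary points near each \((\lambda,x(\lambda))\). By connectedness, a continuous curve of stationary points that meets the path agrees with it on its whole parameter interval. Uniqueness follows, because \(s_\lambda\) has just one stationary point for large \(\lambda\).

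The products of the four cones form \(4^p\) cells, each defined by \(2p\) linear inequalities. Let \(H_{\mathcal C}\) be the Hessian of \(\sum_ir_\beta(x_i)\) on the cell \(\mathcal C\), and put \(x_{\mathcal C}(\lambda)=\lambda(\lambda Q+H_{\mathcal C})^{-1}Qa\). For each cell, consider \(\det(\lambda Q+H_{\mathcal C})\) and the numerators of the defining inequalities evaluated at \(x_{\mathcal C}(\lambda)\). Call the positive roots of the nonzero polynomials among these \emph{critical}. There are \(\mathcal O(p^24^p)\) critical values. On an open interval free of them, the truth of \(x_{\mathcal C}(\lambda)\in\mathcal C\) is constant. By the first paragraph, the path equals a single \(x_{\mathcal C}\) on that interval.

All these polynomials have polynomial bit size and can be regenerated from \(\mathcal C\). Their roots can be compared, and signs evaluated at or next to them, in polynomial time. We can therefore visit the critical values in decreasing order while storing one value and one cell. Initially, any cell with \(x_{\mathcal C}(\lambda)\in\mathcal C\) for large \(\lambda\) is correct. At a critical value, we search for a cell whose matrix is nonsingular there, whose curve passes through the current point, and whose curve lies in the cell just below that value. Regularity guarantees that such a cell exists, and local uniqueness that any such cell is correct.
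\end{proof}

\begin{proposition}[Quality of the endpoint]\label{prop:ratio}
A regular path has a feasible limit \(x(0)\) as \(\lambda\searrow0\), and
\[
f(x(0))\le\bigl(\kappa-\tfrac\beta2(\kappa-1)\bigr)f^\star.
\]
\end{proposition}
\begin{proof}
Write \(r(x)=\sum_ir_\beta(x_i)\) and \(V(\lambda)=s_\lambda(x(\lambda))\). On each piece, \(V'=-r/\lambda^2\). Suppose that \(\frac12\|\nabla r\|^2\ge l\,r\) along an interval of the path. There we have
\[
V\ge\frac{\|\nabla f\|^2}{2q_{\max}}+\frac r\lambda
=\frac{\|\nabla r\|^2}{2q_{\max}\lambda^2}+\frac r\lambda
\ge-\Bigl(\lambda+\frac l{q_{\max}}\Bigr)V',
\]
so \((\lambda+l/q_{\max})V\) is nondecreasing. By~\eqref{rbeta}, the constant \(l=\frac1{2-\beta}\) is always valid. For \(\lambda<\lambda_1:=1/(\beta q_{\max})\), no pair lies in \(\operatorname{int}\mathrm T_\beta\), since \(s_\lambda\) would have negative curvature along \(\dd\) in that pair. In this range \(l=\frac1{1-\beta}\) is valid. Consequently,
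\[
\sup_{\lambda>0}V(\lambda)\le\frac{V(\lambda_1)}\beta
\qquad\text{and}\qquad
V(\lambda_1)\le\frac{(2-\beta)\kappa+\beta}2\,V(\kappa\lambda_1).
\]
The subproblem at \(\kappa\lambda_1=1/(\beta q_{\min})\) is convex. Evaluating it at \(a+\beta(x^\star-a)\), where \(x^\star\) solves~\eqref{QPCC}, gives
\[
V(\kappa\lambda_1)\le\beta^2f^\star+\tfrac12\beta(1-\beta)q_{\min}\|x^\star-a\|^2\le\beta f^\star .
\]
Thus \(V\), and hence \(f\), obeys the claimed bound along the path. The last piece is then a bounded rational function, so it converges. Its limit is feasible because \(r\le\lambda V\to0\).
\end{proof}

\subsection{Branch Problems}
It is convenient to use the quantities
\[
S=Q^{-1},\qquad t=(1-\beta)\lambda,\qquad\theta=\frac1{1+t},\qquad\theta_j=\frac{jK}{jK+1}.
\]
As the homotopy proceeds, \(\theta\) increases from \(0\) to \(1\), and \(\theta=\theta_j\) means \(1/t=jK\). Let \(P_\sigma\) be the projection onto the polar cone \(D_\sigma^\circ\). On a single pair, \(P_+(u,v)=(\min\{u,0\},v)\) and \(P_-(u,v)=(u,\min\{v,0\})\).

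For \(t\ge0\), let \(y=y^\sigma(t)\) minimize \(\frac12y^\top(S+tI)y-a^\top y\) over \(D_\sigma^\circ\), and set
\[
x=x^\sigma(t):=a-Sy,\qquad z=z^\sigma(t):=x+y.
\]
These vectors are continuous in \(t\). Optimality of \(y\) says that \(w:=x-ty\) lies in \(D_\sigma\) and is orthogonal to \(y\). Moreau's decomposition and the identity \(y^\top(S+tI)y=a^\top y\) then give
\begin{equation}\label{normal}
\nabla f(x)=-y,\qquad P_\sigma x=ty,\qquad y=\theta P_\sigma z,\qquad\|y\|\le q_{\max}\|a\|.
\end{equation}
In particular, \(x^\sigma(t)\) minimizes \(f+\frac1{2t}\dist(\cdot,D_\sigma)^2\) for \(t>0\), and \(x^\sigma(0)\) minimizes \(f\) on \(D_\sigma\).

Define the open sets \(U_{\sigma_i}=\{x_i\mid x_i^\fix<(1-\beta)[x_i^\free]_+\}\) and \(U_\sigma=\prod_iU_{\sigma_i}\). By~\eqref{rbeta},
\begin{equation}\label{onU}
s_\lambda=f+\tfrac1{2t}\dist(\cdot,D_\sigma)^2\quad\text{on }U_\sigma.
\end{equation}
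We call the \(i\)th pair \emph{safe} if
\begin{equation}\label{safe}
z_i^\fix<0,\qquad\text{or}\qquad\theta\ge\theta_1\ \text{ and }\ z_i^\fix<2[z_i^\free]_+ .
\end{equation}

\begin{lemma}\label{lem:glue}
The following hold:
\begin{enumerate}
\item If \(t>0\) and the \(i\)th pair of \(z^\sigma(t)\) is safe, then \(x_i^\sigma(t)\in U_{\sigma_i}\).
\item Divide \([0,1]\) into finitely many consecutive closed intervals, and give each a sign vector \(\sigma\). Suppose that \(x^\sigma(t)\in U_\sigma\) whenever \(\theta\in(0,1)\) lies in the interval of \(\sigma\). Suppose also that consecutive sign vectors \(\sigma,\sigma'\) differ only on pairs with \(z_i^\sigma<0\) at the common endpoint. Then the curves \(x^\sigma\) join to form a regular path.
\end{enumerate}
\end{lemma}
\begin{proof}
From \(x=z-\theta P_\sigma z\) we get \(x_i^\fix=(1-\theta)z_i^\fix\) and \([x_i^\free]_+=[z_i^\free]_+\). Since \(2(1-\theta_1)\le1-\beta\), claim (i) follows. If \(z_i<0\), then \(w_i=0\) and \(y_i<0\), so the optimality conditions hold with either sign on that pair. The curves in (ii) therefore agree at the common endpoints, and~\eqref{onU} gives regularity.
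\end{proof}

\section{Reversible Computation with Complementarity Pairs}
We first express a computation as a sequence of reversible switching operations. We then make the parameter \(\theta\) execute that sequence.

\subsection{Switching Programs}
A \emph{reversible iteration} consists of NAND circuits for a bijection \(\pi\) of \(\{\pm1\}^{n'}\) and for its inverse, a number \(k\) written in unary, and a number \(n\le n'\). Its \emph{result} \(\alpha^\star\) is formed by the first \(n\) entries of \(\pi^{2^k}(-1,\dots,-1)\). We read \(+1\) as true. The next lemma is a form of Bennett's simulation~\cite{Bennett}; see also~\cite{Eppstein}.

\begin{lemma}\label{lem:bennett}
Fix a function computable in polynomial space, whose output length is polynomially bounded and computable in polynomial time. From an input one can construct, in polynomial time, a reversible iteration whose result is the output.
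\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{definition}[Switching program]
Let \(h\) be an integer vector and \(J\) a symmetric integer matrix with zero diagonal. Their indices are called \emph{latches}. A \emph{state} is a vector \(m\) with entries in \(\{0,\pm1\}\), and latch \(i\) is \emph{off} if \(m_i=0\) and \emph{on} otherwise. A \emph{switching program} is a sequence of states \(0=m^0,m^1,\dots,m^N\) in which each step changes one latch \(i\). Its \emph{field} \((h+Jm)_i\) must be nonzero, and the latch changes from \(0\) to the sign of the field, or from that sign to \(0\).
\end{definition}

\begin{lemma}\label{lem:program}
From a reversible iteration one can compute \(h\) and \(J\) in polynomial time, together with a description of a switching program of the following form. After \(n'\) initial steps, the program runs \(2^k\) rounds. All rounds switch the same latches in the same order and have the same polynomial length \(\omega\). After round \(j\ge0\), a register \(X\) of \(n'\) latches holds \(\pi^j(-1,\dots,-1)\), and all other latches are off.
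\end{lemma}
\begin{proof}
Use two registers \(X,X'\) and four disjoint circuits: \(\pi\) from \(X\) to \(X'\), \(\pi^{-1}\) from \(X'\) to \(X\), the identity from \(X'\) to \(X\), and the identity from \(X\) to \(X'\). Adding double negations, we may assume that each output has its own gate. Every gate and every register bit is a latch. Gates have \(h_i=1\), and register bits have \(h_i=-1\). Each input wire of a gate contributes \(-1\) to the corresponding pair of entries of \(J\). An output gate is joined to its target bit with weight \(2\).

The initial steps switch on the bits of \(X\), whose fields are \(-1\). Now consider one circuit. Suppose that all gates are off, its source register is on, and its target register is either off or holds the circuit's value. A \emph{pass} switches on its gates in topological order, switches every target bit, and switches off the gates in reverse order.

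When a gate is switched, its inputs \(j,j'\) hold their correct values and the gates it feeds are off. The quantity \(1-m_j-m_{j'}\) has the sign of the NAND value, and a target bit contributes zero or a term of the same sign. When a target bit is switched, its only neighbor that is on is its output gate \(j\). Its field \(-1+2m_j\) has the sign of \(m_j\). Every step of the pass is therefore allowed. A round consists of one pass for each circuit, and it transforms the registers as
\[
(\alpha,0)\to(\alpha,\pi\alpha)\to(0,\pi\alpha)\to(\pi\alpha,\pi\alpha)\to(\pi\alpha,0).\qedhere
\]
\end{proof}

\subsection{Realization by a Symmetric Matrix}
If \(S=I-W\), then~\eqref{normal} gives the fixed-point equation \(z=a+\theta WP_\sigma z\). We use two kinds of pairs in it. Each latch is a pair. A \emph{rectifier} is a pair whose second coordinate has a negative entry in \(a\) and a zero row in \(W\). A sign vector is \emph{admissible} if it equals \(+1\) on all rectifiers.

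\begin{proposition}\label{prop:machine}
From a reversible iteration one can compute in polynomial time a vector \(\hat a\), a symmetric matrix \(W\) and a number \(\Delta>0\), with \(\|\hat a\|\le1\) and \(\|W\|\le\frac12\), such that the following holds. There is a division of \([0,1]\) into finitely many consecutive closed intervals, each with an admissible sign vector. If \(\theta\) lies in the interval of \(\sigma\) and
\begin{equation}\label{residual}
\|z-\hat a-\theta WP_\sigma z\|\le\Delta,
\end{equation}
then:
\begin{enumerate}
\item Every pair is safe.
\item If \(\theta\) also lies in an adjacent interval, the two sign vectors differ only on pairs with \(z_i<0\).
\item For certain fixed values \(\theta^{(0)}<\dots<\theta^{(2^k)}=\theta_2\), at \(\theta=\theta^{(j)}\) the latches of \(X\) have signs \(\pi^j(-1,\dots,-1)\) and satisfy \(z_i>0\). For \(j=2^k\) this holds on all of \([\theta_2,\theta_4]\).
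\end{enumerate}
Moreover, if~\eqref{residual} holds with \(\theta=1\) and any admissible \(\sigma\), then \(z_i<0\) for every latch. For fixed circuits, the number of pairs is \(\mathcal O(k)\).
\end{proposition}
\begin{proof}
Take the program of Lemma~\ref{lem:program}, and set \(\Gamma=\max_i(|h_i|+\sum_j|J_{ij}|)\ge1\) and \(\delta=1/(16\Gamma^2)\).

\emph{Step 1: the clock.}
Let \(\chi:[0,1]\to[0,N]\) be continuous, equal to \(0\) outside \([\theta_1,\theta_5]\), equal to \(N\) on \([\theta_2,\theta_4]\), and affine on the two remaining intervals. It runs the program forward, pauses, and runs it backward. Let \(\tilde A_i:[0,N]\to[-1,1]\) interpolate the values \(2|m_i^j|-1\), \(j=0,\dots,N\), linearly, and put \(A_i=\tilde A_i\circ\chi\).

Our intervals are the three on which \(\chi\) is constant and those on which it moves between consecutive integers. Each is associated with one state or with two consecutive states. Its sign vector gives every latch the nonzero value that it has in these states, or \(+1\) if there is none. The values \(\theta^{(j)}\) are those at which the forward run completes round \(j\).

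The functions \(A_i\) have short descriptions. For \(0\le\xi\le2^k\omega\), periodicity gives
\[
\tilde A_i(n'+\xi)=\sum_{j=0}^{\omega-1}\tilde A_i(n'+j)\,\bigl[1-\dist(\xi+\omega-j,\omega\mathbb Z)\bigr]_+ .
\]
On \([0,2^{k+1}\omega]\), the distance to \(\omega\mathbb Z\) is obtained by applying the folds \(\xi\mapsto\min\{\xi,2^l\omega-\xi\}\) for \(l=k+1,\dots,0\). Furthermore,
\[
\tilde A_i(\chi)=\tilde A_i(\min\{\chi,n'\})+\tilde A_i(n'+[\chi-n']_+)-\tilde A_i(n').
\]
Thus \(A_i(\theta)\) is obtained from \((1,\theta)\) by polynomially many linear combinations and positive parts. Passing values along as \([\xi]_+-[-\xi]_+\), we arrange the computation in layers:
\begin{equation}\label{net}
\bigl(A_i(\theta)\one+\theta\delta h_i\dd\bigr)_i=G_L\bigl[G_{L-1}\cdots[G_1(1,\theta)^\top]_+\cdots\bigr]_+ .
\end{equation}
The rational matrices \(G_l\) are computable in polynomial time. For fixed circuits they have bounded dimensions, and \(L=\mathcal O(k)\).

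\emph{Step 2: a system without feedback to the clock.}
We first build an equation \(\bar z=\bar a+\theta BP_\sigma\bar z\) in which \(B\) is not symmetric. A rectifier will have the value \((-\xi,-1)\), which \(P_+\) maps to \((-[\xi]_+,-1)\). Call \(\xi\) its input and \([\xi]_+\) its output. The equation lets us set an input equal to any constant plus \(\theta\) times any linear combination of earlier outputs.

The first rectifier has input \(1\). The second has input \(\theta\) times the first output. Their outputs are \(1\) and \(\theta\). Further rectifiers form the layers of~\eqref{net}, and the last layer feeds the latches. These connections make up a matrix \(B_1\). Every layer acquires a factor \(\theta\), so by positive homogeneity the latches receive \(\theta^L\) times the vector~\eqref{net}.

Between latches \(i\) and \(j\), place the block \(-\delta J_{ij}\dd\dd^\top\). These blocks form a symmetric matrix \(B_0\) with absolute row sums at most \(2\delta\Gamma\le\frac18\). Put \(B=B_0+B_1\), and give each latch the constant \(\bar a_i=-c\one\), where \(c=2^{-L}/(8\Gamma)\). For admissible \(\sigma\), forward substitution and contraction yield a unique solution. Its latch components satisfy
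\[
\bar z_i=(\theta^LA_i-c)\one+b_i\dd,\qquad
b_i=\theta\delta\Bigl(\theta^Lh_i+\sum_jJ_{ij}\mu_j\Bigr),\qquad
\mu_j=-\dd^\top P_{\sigma_j}\bar z_j .
\]

\emph{Step 3: margins.}
The formulas for \(P_\pm\) give \(|\mu_j-\sigma_j[\theta^LA_j-c]_+|\le2|b_j|\). Hence \(\|b\|_\infty\le\delta\Gamma(\theta^L+2\|b\|_\infty)\), and so \(\|b\|_\infty\le\theta^L/(8\Gamma)\). Let \(\varepsilon=2^{-L-3}\delta\). Some \(A_i\) can differ from \(-1\) only if \(\theta\ge\theta_1\ge\frac12\), and then \(c\le\theta^L/(8\Gamma)\). There are three cases.
\begin{itemize}
\item If \(A_i=-1\), both entries of \(\bar z_i\) are at most \(-c<-\varepsilon\). This holds for every admissible \(\sigma\).
\item If \(A_i=1\), both entries lie in \([\frac34\theta^L,\frac98\theta^L]\). After a change of at most \(\varepsilon\le\theta^L/16\), they are positive and their ratio is below \(2\).
\item If \(|A_i|<1\), then latch \(i\) is being switched. Let \(m\) be either state of the interval. Then \(\sigma_j[A_j]_+=m_j\) for \(j\ne i\), so \(|\mu_j-\theta^Lm_j|\le3\theta^L/(8\Gamma)\). Since \(\sigma_i(h+Jm)_i\ge1\), we obtain \(\sigma_ib_i\ge\frac58\delta\theta^{L+1}\ge2\varepsilon\). Thus \(\bar z_i^\free-\bar z_i^\fix\ge4\varepsilon\).
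\end{itemize}
Rectifiers have \(\bar z_i^\fix=-1\). Adjacent sign vectors differ only on latches that are off in the common state, and all latches are off at \(\theta=1\). All conclusions of the proposition therefore hold for every vector within distance \(\varepsilon\) of \(\bar z\). They are also invariant under multiplying each pair by a positive number.

\emph{Step 4: symmetry.}
The matrix \(|B|\) is block triangular with spectral radius at most \(\frac18\), so \((I-|B|)^{-1}\) exists and is nonnegative. In polynomial time, compute a rational \(\Xi\ge1\) that bounds its norm, the norm \(\|\bar a\|\), and the Frobenius norm of \(B_1\). Put \(\eta=\varepsilon/(4\Xi^2)\).

Assign the levels \(1,\dots,\bar l-1\) to the rectifiers in order, and the level \(\bar l\) to all latches. Let \(E\) be the diagonal matrix that multiplies a pair of level \(l\) by \(\eta^l\). Define
\[
\hat a=E\bar a,\qquad W=B_0+EB_1E^{-1}+E^{-1}B_1^\top E,\qquad\Delta=\eta^{\bar l+1}.
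\]
The matrix \(B_1\) maps lower levels to higher ones. Hence \(\|W\|\le\frac18+2\eta\Xi\le\frac12\), and \(\|\hat a\|\le\eta\Xi\le1\). For the same reason, \(E^{-1}WE-B=E^{-2}B_1^\top E^2\) has norm at most \(\eta^2\Xi\).

Let \(z\) satisfy~\eqref{residual}, and put \(z'=E^{-1}z\). Since \(E\) commutes with \(P_\sigma\),
\[
z'=\bar a+\theta BP_\sigma z'+e\qquad\text{with}\qquad\|e\|\le\eta^2\Xi\|z'\|+\eta .
\]
The map \(P_\sigma\) is nonexpansive in each coordinate, so \(|z'-\bar z|\le|B||z'-\bar z|+|e|\). This gives \(\|z'-\bar z\|\le\Xi\|e\|\). In the same way, \(\|\bar z\|\le\Xi^2\). As \(\eta^2\Xi^2\le\frac12\), we conclude that
\[
\|z'-\bar z\|\le2(\eta^2\Xi^4+\eta\Xi)\le\varepsilon,
\]
and Step 3 applies.
\end{proof}

\section{Steering the Homotopy}
The computation of Proposition~\ref{prop:machine} takes place on a very small scale and has been undone by the time \(\theta=1\). To record its result, we add pairs of ordinary size that pass close to the origin during the pause. An arbitrarily small force then decides which half-axis each of them follows.

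\begin{theorem}[Prescribed endpoint]\label{thm:steer}
Let a reversible iteration with result \(\alpha^\star\in\{\pm1\}^n\) and an integer \(M\ge1\) be given. Let \(\Phi\) be a CNF formula in \(n\) variables, with one to three literals in each clause and with each variable in at most five clauses. In polynomial time one can construct an instance of~\eqref{QPCC} with the following properties:
\begin{enumerate}
\item \(\kappa\le C_0K^4M\), where \(C_0\) is an absolute constant.
\item There are exactly \(2^n\) local minimizers \(x^{[\alpha]}\), \(\alpha\in\{\pm1\}^n\). Each is nonzero and computable from \(\alpha\) in polynomial time.
\item If \(\alpha\) satisfies \(\Phi\), then \(f(x^{[\alpha]})\le16K^2n\). If \(\alpha\) violates \(j\) clauses, then \(f(x^{[\alpha]})\ge16K^2Mj\).
\item There is a regular path, and \(x(0)=x^{[\alpha^\star]}\).
\item For every \(\bar\lambda>0\) there is \(c>0\) such that, for \(0<\lambda\le\bar\lambda\), the function \(s_\lambda-f\) is convex on the ball of radius \(c\lambda\) about \(x(\lambda)\).
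\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: the instance.}
Put \(\gamma=1/(10K)\) and \(\tau=\gamma^2/(64K^2M)\). For each variable \(i\), introduce a \emph{variable pair} \((u_i,v_i)\) and a rectifier \((e_i,e_i')\). For each clause \(C\), introduce a rectifier \((g_C,g_C')\). If \(\ell\) is a literal of variable \(i\), write \(e_\ell=e_i\), and let \(x_\ell\) be \(u_i\) for a positive literal and \(v_i\) for a negative one. On the branch given by an assignment, the free coordinates are then the true literals. Define
\begin{align*}
f_0={}&\frac12\sum_i\bigl[(e_i+1+3K)^2+(e_i'+1)^2\bigr]+\frac12\sum_\ell(x_\ell-e_\ell-1)^2\\
&+\frac12\sum_C\Bigl[\frac1\tau\Bigl(g_C+\gamma-\sum_{\ell\in C}(x_\ell-e_\ell)\Bigr)^2+(g_C'+1)^2\Bigr],
\end{align*}
where \(\sum_\ell\) runs over all \(2n\) literals.

The linear parts of the squared expressions arise from the coordinates by two shears. The first subtracts \(e_\ell\) from \(x_\ell\), and the second subtracts the clause sums from \(g_C\). Their off-diagonal blocks have norms at most \(\sqrt2\) and \(\sqrt{15}\). The composition and its inverse thus have norms at most \((1+\sqrt2)(1+\sqrt{15})<12\). It follows that \(f_0\) vanishes at a unique point \(a_0\), and that its inverse Hessian satisfies \(\frac\tau{144}I\preceq S_0\preceq144I\).

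Take \(\hat a,W,\Delta\) from Proposition~\ref{prop:machine}. Let \(Z\) have the block \(\dd\dd^\top\) in the rows of the \(i\)th variable pair and the columns of the \(i\)th latch of \(X\), for \(i\le n\), and zeros elsewhere. Then \(\|Z\|=2\). Our instance is
\[
a=\begin{pmatrix}\hat a\\a_0\end{pmatrix},\qquad
Q^{-1}=S=\begin{pmatrix}I-W&\zeta Z^\top\\\zeta Z&S_0\end{pmatrix},
\]
where \(\zeta>0\) is a rational number of polynomial size with \(\zeta\le\tau/576\) and \(576\zeta\|a\|/\tau\le\min\{\Delta,\gamma\}\). With \(S'=\diag(I-W,S_0)\), the first condition gives
\begin{equation}\label{compare}
\tfrac12S'\preceq S\preceq\tfrac32S' .
\end{equation}
Hence \(q_{\max}\le288/\tau\) and \(\kappa\le3\cdot144^2/\tau\), which proves (i).

By~\eqref{normal} and the second condition, \(2\zeta\|y^\sigma(t)\|\le\min\{\Delta,\gamma\}\) for all \(\sigma\) and \(t\ge0\). Split \(y^\sigma(t)=(\hat y,y_0)\) in the same way as \(a\). The first block of \(z^\sigma(t)\) equals \(\hat a+W\hat y-\zeta Z^\top y_0\), so it always satisfies~\eqref{residual}. The second block \(x_0\) of \(x^\sigma(t)\) satisfies
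\[
\nabla f_0(x_0-b)=-y_0,\qquad\text{where }b:=-\zeta Z\hat y,\quad\|b\|\le\gamma.
\]
The vector \(b\) is supported on the literals. Write \(\xi_i=e_i+1\) and \(\psi_\ell=x_\ell-b_\ell-e_\ell\), and let \(y_C\) be the entry of \(y\) at \(g_C\). For a literal \(\ell\) of variable \(i\), the last equation reads
\begin{align}
g_C+\gamma-\textstyle\sum_{\ell'\in C}\psi_{\ell'}&=-\tau y_C,\label{eqC}\\
z_\ell&=\xi_i+b_\ell+\phi_\ell,\qquad\phi_\ell:=-\textstyle\sum_{C\ni\ell}y_C,\label{eqL}\\
\xi_i+3K+y_{u_i}+y_{v_i}+y_{e_i}&=0.\label{eqE}
\end{align}
For admissible \(\sigma\) we have \(y_C\le0\), and so \(\phi_\ell\ge0\).

\emph{Step 2: the local minimizers.}
The second coordinate of a rectifier is uncoupled in \(f\), and \(f\) is strictly increasing in it on \(\R_+\). It therefore vanishes at every local minimizer. Such a point lies on an admissible branch \(D_\sigma\), and by convexity it equals \(x^\sigma(0)\).

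Conversely, let \(\sigma\) be admissible and \(t=0\). Every latch has \(z_i<0\) by Proposition~\ref{prop:machine}. As in Lemma~\ref{lem:glue}, the point \(x^\sigma(0)\) is then independent of the latch signs. It depends only on the signs \(\alpha\) of the variable pairs, and we call it \(x^{[\alpha]}\). Since \(\xi_i\ge1\), equation~\eqref{eqL} gives \(z_\ell>0\). The free coordinate of each variable pair is thus positive, so the points \(x^{[\alpha]}\) are nonzero and distinct.

Let \(x'\) be feasible and close to \(x^{[\alpha]}\). Its variable pairs lie on the same half-axes and are orthogonal to the corresponding \(y_i\). All other pairs have \(y_i\le0\). Hence \(\langle\nabla f(x^{[\alpha]}),x'-x^{[\alpha]}\rangle=-\langle y,x'\rangle\ge0\), and \(x^{[\alpha]}\) is a local minimizer. It solves a convex quadratic program, so it can be computed exactly in polynomial time~\cite{KTK}. This proves (ii).

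Let \(f'\) be the objective with \(S'\) in place of \(S\). By~\eqref{compare}, \(\frac12f'\le f\le2f'\). Suppose that \(\alpha\) satisfies \(\Phi\). Set the true literals to \(1\), set each \(g_C\) to its number of true literals minus \(\gamma\), and set all other coordinates to \(0\). The first block contributes at most \(1\) to \(f'\), and there are at most \(5n\) clauses. Therefore
\[
f(x^{[\alpha]})\le n\bigl((1+3K)^2+9\bigr)\le16K^2n .
\]
If \(\alpha\) violates \(C\), then \(x_\ell=0\) for all \(\ell\in C\), while \(g_C\ge0\) and \(e_\ell\ge0\). That clause contributes at least \(\gamma^2/(2\tau)=32K^2M\) to \(f'\). This proves (iii).

\emph{Step 3: the path.}
Use the intervals and sign vectors of Proposition~\ref{prop:machine}. Extend each vector by \(\alpha^\star\) on the variable pairs and by \(+1\) on the new rectifiers. These rectifiers are safe, as \(z_i^\fix=-1\). By Lemma~\ref{lem:glue}, it remains to show that the \(i\)th variable pair lies in \(U_{\alpha_i^\star}\) for every \(t>0\). We use repeatedly that \(x_\ell\) and \(y_\ell\) lie between \(0\) and \(z_\ell\), which follows from~\eqref{normal}.

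First, \(\xi_i\le1\). Otherwise \(y_{e_i}=0\), while~\eqref{eqL} gives \(y_{u_i},y_{v_i}\ge0\), contradicting~\eqref{eqE}. Consequently \(y_{e_i}=(\xi_i-1)/t\), and
\begin{equation}\label{scalar}
(1-\xi_i)/t=\xi_i+3K+y_{u_i}+y_{v_i}.
\end{equation}

Second, for a literal \(\ell\) of variable \(i\),
\begin{equation}\label{active}
\phi_\ell>0\quad\Longrightarrow\quad x_\ell<4\gamma\ \text{ and }\ \xi_i>1-4\gamma .
\end{equation}
Indeed, every literal has \(x_\ell\ge\min\{\xi_i+b_\ell,0\}\), and so \(\psi_\ell\ge1-[\xi_i+b_\ell]_+\ge-\gamma\). If \(\phi_\ell>0\), then some \(C\ni\ell\) has \(y_C<0\) and \(g_C=ty_C<0\). Equation~\eqref{eqC} gives \(\sum_{\ell'\in C}\psi_{\ell'}<\gamma\), and hence \(\psi_\ell<3\gamma\). The lower bound on \(\psi_\ell\) now yields \(\xi_i>1-4\gamma\). Also, \(x_\ell=\psi_\ell+b_\ell+e_i<4\gamma\) because \(e_i\le0\).

Third,
\begin{equation}\label{sign}
1/t\le2K\ \Longrightarrow\ \xi_i<-3\gamma,\qquad\qquad1/t\ge4K\ \Longrightarrow\ \xi_i>3\gamma .
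\end{equation}
If \(\xi_i\ge-3\gamma\), then \(y_{u_i},y_{v_i}\ge-4\gamma\), and~\eqref{scalar} gives \((1+3\gamma)/t\ge3K-11\gamma\). This forces \(1/t>2K\). If \(\xi_i\le3\gamma\), then \(\phi_\ell=0\) for both literals by~\eqref{active}. In that case \(y_{u_i},y_{v_i}\le4\gamma\) and \((1-3\gamma)/t\le3K+11\gamma\), which forces \(1/t<4K\).

Now let \(\ell\) and \(\ell'\) be the false and the true literal of variable \(i\) under \(\alpha^\star\). If \(\phi_\ell>0\), then~\eqref{eqL} and~\eqref{active} give \(x_{\ell'}=z_{\ell'}>1-5\gamma\) and \(x_\ell<4\gamma<\frac2Kx_{\ell'}\). The pair then lies in \(U_{\alpha_i^\star}\). If \(\phi_\ell=0\), then \(z_\ell=\xi_i+b_\ell\) and \(z_{\ell'}\ge\xi_i+b_{\ell'}\), and the pair is safe in each of the following cases.
\begin{itemize}
\item If \(1/t\le2K\), then \(z_\ell<0\) by~\eqref{sign}.
\item If \(2K\le1/t\le4K\), the \(i\)th latch of \(X\) has sign \(\alpha_i^\star\) and positive \(z\)-entries, by Proposition~\ref{prop:machine}(iii). Its \(y\)-entries are zero in the free coordinate and positive in the fixed one. Hence \(b_{\ell'}>0>b_\ell\), and \(z_\ell<z_{\ell'}\).
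\item If \(1/t\ge4K\), then \(z_\ell\le\xi_i+\gamma<2(\xi_i-\gamma)\le2z_{\ell'}\) by~\eqref{sign}.
\end{itemize}
Lemma~\ref{lem:glue} yields a regular path. By continuity at \(t=0\), its limit is \(x^{[\alpha^\star]}\). This proves (iv).

For (v), by~\eqref{onU} it suffices to fit the ball inside \(U_\sigma\). Away from \(\lambda=0\), this follows from compactness. At \(t=0\), Step 2 shows that each variable pair lies in the open set \(U_{\alpha_i^\star}\). Every other pair has \(z_i^\fix<0\) there. For small \(\lambda\), its coordinate \(x_i^\fix=(1-\theta)z_i^\fix\) is therefore at most a fixed negative multiple of \(\lambda\). Since \(U_{\sigma_i}\) contains the half-plane \(x_i^\fix<0\), the claim follows.
\end{proof}

The endpoint is also the limit of the discrete method. Algorithm~1 of~\cite{WTMP} starts from a feasible \(x^0\). It accepts any \(x^\nu\) with \(\|\nabla s_{\lambda^\nu}(x^\nu)\|\le\epsilon^\nu\) and \(s_{\lambda^\nu}(x^\nu)\le\min\{s_{\lambda^\nu}(x^{\nu-1}),f(x^0)\}\).

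\begin{proposition}[Slow schedules follow the path]\label{prop:track}
Consider an instance from Theorem~\ref{thm:steer}, and fix \(\lambda^1>1/(\beta q_{\min})\). There are \(\rho_0\in(0,1)\) and \(\epsilon_0>0\), depending on these data, such that the following holds for all \(\rho\in[\rho_0,1)\). Let \(x^0=0\), \(\lambda^\nu=\rho^{\nu-1}\lambda^1\) and \(\epsilon^\nu=\epsilon_0\lambda^\nu\). Obtain \(x^\nu\) from \(x^{\nu-1}\) by gradient descent on \(s_{\lambda^\nu}\), with step size \((q_{\max}+L_\beta/\lambda^\nu)^{-1}\) and gradient tolerance \(\epsilon^\nu\). Then Algorithm~1 of~\cite{WTMP} accepts these iterates, and \(x^\nu\to x(0)\).
\end{proposition}
\begin{proof}
Put \(q=q_{\min}-1/(\beta\lambda^1)>0\), and take \(c\) from Theorem~\ref{thm:steer}(v) with \(\bar\lambda=\lambda^1\). The path is continuous and piecewise rational on \([0,\lambda^1]\), so it has a Lipschitz modulus \(c'\) there. Choose \(\epsilon_0\) and \(\rho_0\) with \(\epsilon_0/q+c'(1-\rho_0)\le c\rho_0\).

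We claim that \(\|x^\nu-x(\lambda^\nu)\|\le\epsilon^\nu/q\). For \(\nu=1\), this follows from the \(q\)-strong convexity of \(s_{\lambda^1}\). If it holds for \(\nu\), then \(x^\nu\) lies in the ball of radius \(c\lambda^{\nu+1}\) about \(x(\lambda^{\nu+1})\). The next subproblem is \(q\)-strongly convex on this ball, so its gradient step contracts toward the center. The claim follows for \(\nu+1\), and it implies convergence.

Gradient descent does not increase the subproblem value. Moreover, strong convexity and~\eqref{onU} give
\[
s_{\lambda^\nu}(x^\nu)\le s_{\lambda^\nu}(x(\lambda^\nu))+\frac{(\epsilon^\nu)^2}{2q}\le\max_\alpha f(x^{[\alpha]})+\frac{(\epsilon_0\lambda^1)^2}{2q}.
\]
The origin lies on every branch and differs from each \(x^{[\alpha]}\). The right-hand side is therefore below \(f(0)\) when \(\epsilon_0\) is small.
\end{proof}

\section{Complexity Analysis}
We now return to the two questions of the introduction.

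\subsection{Predicting the Endpoint}
\begin{theorem}[PSPACE-completeness]\label{thm:pspace}
Fix a rational \(\beta\in(0,1)\) and an integer \(M\ge2\). For instances of~\eqref{QPCC} promised to have a regular path, deciding whether \(x(0)\) is a global minimizer is PSPACE-complete. The problem remains PSPACE-hard under all of the following restrictions together:
\begin{enumerate}
\item \(\kappa\le C_0K^4M\).
\item There are exactly two local minimizers, and both are supplied with the input.
\item The objective value of one is at least \(M\) times that of the other.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:path} gives \(x(0)\) in polynomial space, and enumerating the branches gives \(f^\star\). For hardness, take any language in PSPACE. By Lemma~\ref{lem:bennett}, an input yields a reversible iteration with \(n=1\) whose result is \(+1\) exactly when the input belongs to the language. Apply Theorem~\ref{thm:steer} to the formula consisting of one positive literal. Then \(f(x^{[+1]})\le16K^2\) and \(f(x^{[-1]})\ge16K^2M\). The path ends at the global minimizer exactly when the result is \(+1\).
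\end{proof}

Unless \(\mathrm{NP}=\mathrm{PSPACE}\), neither the success nor the failure of the homotopy can therefore be characterized by certificates of polynomial size that are checkable in polynomial time.

\subsection{Matching the Objective Value}
We use the following result of Feige~\cite[Proposition 2.1.2]{Feige}. Consider CNF formulas with exactly three literals in each clause and with each variable in exactly five clauses. For some absolute constant \(c_0>0\), it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction \(c_0\) of the clauses.

\begin{theorem}[Loss of polynomial-time methods]\label{thm:np}
There is an absolute constant \(C_1\) with the following property. Fix a rational \(\beta\in(0,1)\) and an integer \(M\ge1\). Unless \(\mathrm P=\mathrm{NP}\), no polynomial-time algorithm returns a feasible \(x\) with \(f(x)\le Mf(x(0))\) for every instance of~\eqref{QPCC} that has a regular path and satisfies \(\kappa\le C_1K^4M\).
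\end{theorem}
\begin{proof}
Let \(\Phi\) be a formula as above, with \(n\) variables and \(5n/3\) clauses. The lexicographically first assignment that violates the fewest clauses is computable in polynomial space. Make it the result of a reversible iteration, and apply Theorem~\ref{thm:steer} with \(\lceil2M/c_0\rceil\) in place of \(M\). If \(\Phi\) is satisfiable, then \(f(x(0))\le16K^2n\), so the algorithm returns a value of at most \(16K^2Mn\). In the other case, every feasible point has a value of at least \(32K^2Mn\). The algorithm would distinguish the two cases.
\end{proof}

Theorem~\ref{thm:np} covers every polynomial-time implementation of the algorithms in~\cite{WTMP} whose output is made feasible. The schedule may be adaptive, and the inner solver is arbitrary. By Proposition~\ref{prop:track}, a sufficiently slow schedule does attain \(f(x(0))\) on these instances.

\begin{remark}[The gaps have the right order]
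For fixed \(\beta\), the gaps in both theorems are \(\Omega(\kappa)\). By Proposition~\ref{prop:ratio}, a regular path never ends more than a factor \(\kappa\) above the optimum. Likewise, a nearest feasible point \(x\) to \(a\) is easy to compute and satisfies \(f(x)\le\frac12q_{\max}\dist(a,D^p)^2\le\kappa f^\star\le\kappa f(x(0))\). Neither gap can therefore exceed \(\kappa\).
\end{remark}

\subsection{Number of Pieces}
The last bound needs no complexity assumption.

\begin{corollary}\label{cor:pieces}
The largest number of rational pieces of a regular path with \(p\) pairs is \(2^{\Theta(p)}\). The lower bound holds for instances with exactly two local minimizers and \(\kappa\le C_0K^4\).
\end{corollary}
\begin{proof}
Lemma~\ref{lem:path} gives the upper bound. For the lower bound, let \(\pi\) negate a single bit, and apply Theorem~\ref{thm:steer} with one clause and \(M=1\). Then \(p=\mathcal O(k)\). By Proposition~\ref{prop:machine}(i) and (iii), the difference \(u_i-v_i\) of the latch in \(X\) alternates in sign at \(\theta^{(0)},\dots,\theta^{(2^k)}\). One piece accounts for at most \(2p+1\) sign changes, so there are at least \(2^k/(2p+1)\) pieces. Intermediate values of \(p\) are obtained by adding uncoupled rectifiers.
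\end{proof}

\begin{remark}[Smaller envelope parameters]
The sets \(U_\sigma\) grow as \(\beta\) decreases. Hence the constructed curves, as functions of \(t\), are regular paths for every smaller envelope parameter as well. They are also curves of strict local minimizers of the ordinary quadratic penalty function \(f+\frac1{2t}\dist(\cdot,D^p)^2\).
\end{remark}

\section{Conclusion}
A regular Lasry--Lions path can carry out any polynomial-space computation, even when the objective is a strictly convex quadratic whose condition number is bounded in terms of \(\beta\) alone. Its endpoint is thus PSPACE-hard to predict, and its objective value is NP-hard to match within a factor of order \(\kappa\). The stationarity guarantees of~\cite{WTMP} are unaffected. However, unless \(\mathrm P=\mathrm{NP}\), they cannot be upgraded to a polynomial-time guarantee of the solution quality of the exact homotopy.

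Three questions remain open. (i) Our instances rely on exponentially small margins, and we do not know what happens under random perturbations of the data. (ii) The upper and lower bounds on the gaps differ by a factor \(\mathcal O((1-\beta)^{-4})\), which matters for the value \(\beta=0.999\) used in~\cite{WTMP}. (iii) The construction moves pairs through the negative quadrant, so it does not apply directly to the Scholtes regularization~\cite{Scholtes}.

\appendix
\section{Proof of Lemma~\ref{lem:bennett}}\label{app}
Encode the configurations of the machine by \(w\) bits, with \(w\) polynomial in the input length. One step is then a map \(\varphi\) with a circuit of polynomial size. We may assume that \(\varphi\) fixes halting configurations, whose first \(n\) bits are the output. The machine halts within \(2^w\) steps.

Take registers \(Y_0,\dots,Y_{w+1}\) of \(w\) bits, all initially zero. For \(i\ne j\), let \(\mathcal B_0(i,j)\) be the involution \(Y_j\leftarrow Y_j\oplus\varphi(Y_i)\). For distinct \(i,j>l\), let \(\mathcal B_{l+1}(i,j)\) be the sequence
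\[
\mathcal B_l(i,l),\quad\mathcal B_l(l,j),\quad\mathcal B_l(i,l).
\]
By induction, if \(Y_0,\dots,Y_{l-1}\) are zero, then \(\mathcal B_l(i,j)\) adds \(\varphi^{2^l}(Y_i)\) to \(Y_j\) modulo \(2\) and leaves the other registers unchanged.

Let \(\iota_0\) add the initial configuration to \(Y_w\). Let \(\iota_1,\dots,\iota_{3^w}\) be the involutions that make up \(\mathcal B_w(w,w+1)\), and let all later \(\iota_c\) be the identity. For \(1\le c\le3^w\), the two registers used by \(\iota_c\) are found in polynomial time from the ternary digits of \(c-1\). With \(k=2w\), define
\[
\pi(c,Y)=\bigl(c+1\bmod2^k,\ \iota_c(Y)\bigr).
\]
Its inverse is \((c,Y)\mapsto(c-1,\iota_{c-1}(Y))\), with \(c-1\) taken modulo \(2^k\). Circuits for both maps can be constructed in polynomial time. After \(2^k\ge3^w+1\) iterations from the zero string, \(Y_{w+1}\) holds the halting configuration. It remains to list that register first and to write \(-1,+1\) for \(0,1\). \qed

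\end{document}
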